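# An Elementary Proof of Polynomial-Time Pricing for the Balanced Vertex k-Separator Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given a graph with rational vertex profits and nonnegative rational edge penalties, consider choosing a vertex set that maximizes its profit minus the penalties of the edges it meets. This is the pricing problem in the column generation scheme of Cornaz et al. for the Balanced Vertex k-Separator Problem. They showed it to be polynomial-time solvable through total unimodularity and linear programming. We give a short proof that invokes no external result. It works on the input graph with two invariants and the pigeonhole principle, and gives a strongly polynomial bound of $O(n^2(n+m))$ operations for $n$ vertices and $m$ edges. The procedure is a reduced form of push–relabel, whose analysis needs no network, no paths and no count of pushes.**

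## I. Introduction

Vertex separator problems ask for a small set of vertices whose deletion breaks a graph into pieces. In the *Balanced Vertex k-Separator Problem* (BVKSP), the surviving vertices must form $k$ classes with no edge between different classes, and any two class sizes may differ by at most $q$.

Cornaz, Furini, Lacroix, Malaguti, Mahjoub and Martin [3] model the BVKSP with one variable for each class and each vertex subset, and solve the relaxation by column generation. The result announced in their introduction, and the only proposition they prove, is that the *pricing subproblem* (SP) is polynomial-time solvable [3, Proposition 8]. We take this as their main theorem. Their polyhedral statements are not reproved here (see also the Appendix).

The proof in [3] notes that the constraint matrix of SP is totally unimodular, which leaves the work to polyhedral integrality [12] and polynomial-time linear programming [13]. SP is also a case of the selection problem, which Rhys [15] and Balinski [2] reduced to network flow; see [14], [10] for extensions. That route leaves the work to a polynomial-time maximum flow algorithm, such as [5] or [9].

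Our aim is a proof that is simpler than these once the results they rely on are counted. Its ingredients have known origins:

- Sharing each penalty between the ends of its edge comes from the linear programming dual of the selection problem.
- Heights and local transfers are due to Goldberg and Tarjan [9].
- Ordered sweeps appear in the wave method [16] and in the analysis of the highest-label rule [1, Chapter 7].
- Surpluses of both signs are used in [11], and empty heights in [4].

The closest presentations are the level-based ones of Frank [6] and of Frank and Miklós [7]. Our contribution is to reduce these ideas to a direct and complete proof for SP.

Section II contains the whole proof. Section III derives the variants used in branch-and-price, and Section IV compares the proof with earlier ones. We close this introduction with notation.

Throughout, $G=(V,E)$ is a simple undirected graph with $n\ge1$ vertices and $m$ edges. An edge is viewed as a set of two vertices. For $a\in\mathbb{Q}^V$ and $T\subseteq V$, we write $a(T)=\sum_{v\in T}a_v$.

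## II. Direct solution of the pricing subproblem

Each vertex $v$ has a rational profit $\nu_v$ of arbitrary sign, and each edge $e$ has a rational penalty $\pi_e\ge0$. SP is the following program, numbered (16)–(20) in [3]:

$$\max\ \sum_{v\in V}\nu_vx_v-\sum_{e\in E}\pi_ey_e \tag{1}$$

$$y_e\ge x_v\qquad \forall\, e\in E,\ \forall\, v\in e, \tag{2}$$

$$x\in\{0,1\}^V,\quad y\in\{0,1\}^E. \tag{3}$$

Since $\pi\ge0$, we may take $y_{uv}=\max(x_u,x_v)$. The task is therefore to maximize, over all $T\subseteq V$,

$$f(T)=\nu(T)-\sum_{e:\ e\cap T\ne\emptyset}\pi_e .$$

Divide the penalty of each edge $e=uv$ into two nonnegative *shares*, $\pi_e=p^e_u+p^e_v$. The *surplus* of $v$ is what remains of its profit after it pays its shares:

$$r_v=\nu_v-\sum_{e\ni v}p^e_v .$$

An edge inside $T$ is charged in full in both $f(T)$ and $r(T)$. For an edge leaving $T$, the sum $r(T)$ omits the share of the outside end. Hence

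$$f(T)=r(T)-\sum_{e=uv:\ v\in T,\ u\notin T}p^e_u\ \le\ r(T). \tag{4}$$

**Procedure.** Assign each penalty entirely to one of its ends, and give every vertex the *height* $h_v=0$. A *sweep* lists the vertices by nonincreasing height, then visits each of them once in the order of this list. If the visited vertex $v$ has $r_v>0$ and $h_v<n$, it performs two steps.

1. *Pay.* For each edge $e=uv$ with $h_u<h_v$ in turn, move the amount $\min(r_v,p^e_u)$ from $p^e_u$ to $p^e_v$. This decreases $r_v$ and increases $r_u$ by that amount.
2. *Rise.* If $r_v$ is still positive, increase $h_v$ by one.

Repeat sweeps, and stop after the first sweep in which no vertex rises.

**Proposition 1:** *For rational profits and nonnegative rational penalties, SP is polynomial-time solvable. An optimal set is found with $O(n^2(n+m))$ additions, subtractions and comparisons, on numbers of polynomial size.*

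*Proof.* Each vertex rises at most $n$ times, so there are at most $n^2+1$ sweeps. At the end, the following three properties hold.

**(a)** *If $r_v<0$, then $h_v=0$.* This holds throughout. A vertex rises only with a positive surplus, and it never pays more than its surplus.

**(b)** *If $e=uv$ and $h_v\ge h_u+2$, then $p^e_u=0$.* This also holds throughout. It is true initially. A payment preserves it, because only the share of the higher end grows. A rise of $v$ preserves it, because $v$ has surplus left only if it has just taken over the whole share of every lower neighbor on their common edge.

**(c)** *If $r_v>0$, then $h_v=n$.* No vertex rises in the last sweep, so a vertex with $h_v<n$ ends its visit with $r_v\le0$. Its surplus can grow only during the visit of a higher vertex, and all those visits came earlier.

There are $n$ vertices, so some height $t\in\{0,1,\dots,n\}$ is unoccupied. Let

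$$S=\{v\in V:\ h_v>t\}.$$

This set contains no vertex of height $0$ and every vertex of height $n$. By (a) and (c), it contains no vertex of negative surplus and every vertex of positive surplus, so it maximizes $r(\cdot)$. Every edge leaving $S$ drops by at least two in height, so by (b) equality holds in (4) for $S$. Thus, for every $T\subseteq V$,

$$f(T)\le r(T)\le r(S)=f(S).$$

A sweep takes $O(n+m)$ operations, with the list built by bucketing the vertices by height. Every share and surplus is an integer multiple of $1/D$, where $D$ is the product of the input denominators, and has absolute value at most $\sum_v|\nu_v|+\sum_e\pi_e$. All numbers therefore have polynomial size. ∎

## III. Consequences for column generation

The argument of [3] passes through the existence of an integer optimum for the relaxation of SP. Here this fact is a by-product. The assumptions on $\nu$ and $\pi$ remain those of Proposition 1.

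**Proposition 2:** *The relaxation of (1)–(3) with all variables in $[0,1]$ has an integer optimal solution.*

*Proof.* Take the final shares and the set $S$ above. For any feasible $(x,y)$ and any edge $e=uv$, inequalities (2) give $\pi_ey_e\ge p^e_ux_u+p^e_vx_v$. The objective is thus at most $\sum_v r_vx_v\le r(S)=f(S)$, and $S$ attains this value. ∎

The branching scheme of [3] forces vertices into or out of the generated set. Forcing is also used there to exclude the empty set. Both variants are covered.

**Proposition 3:** *Given disjoint $A,B\subseteq V$, the function $f$ can be maximized over the sets containing $A$ and avoiding $B$ within the bound of Proposition 1. It can be maximized over nonempty sets by $n$ such computations.*

*Proof.* Let $f'$ be the objective of SP on the subgraph induced by $V'=V\setminus(A\cup B)$, with the same penalties and with profits

$$\nu'_v=\nu_v-\sum_{u\in B:\ uv\in E}\pi_{uv}.$$

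For $T\subseteq V'$, an edge that meets $T$ and misses $A$ either lies in $V'$ or joins $T$ to $B$. Hence $f(A\cup T)=f(A)+f'(T)$, and it suffices to maximize $f'$. For nonempty sets, try $A=\{v\}$ and $B=\emptyset$ for each $v\in V$. ∎

Before branching, the $k$ pricing problems of one iteration have the same penalties, and their profits have the form $\nu^i_v=1-\lambda_v-b_i$ [3, (21)]. Sorting the numbers $b_i$ orders these profit vectors componentwise. The heights can then be reused, as in the parametric method of Gallo, Grigoriadis and Tarjan [8].

**Proposition 4:** *Any $k$ instances of SP with the same graph, the same penalties and profits $\nu^1\le\dots\le\nu^k$ can be solved with at most $n^2+k$ sweeps in total.*

*Proof.* Start each instance from the final shares and heights of the previous one. Increasing the profits preserves (a) and (b), so the proof of Proposition 1 applies. Over all instances, at most $n^2$ sweeps contain a rise, and exactly $k$ do not. ∎

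## IV. Comparison with earlier proofs

Table I lists what each route has to establish when it is written out in full.

TABLE I. INGREDIENTS OF A COMPLETE PROOF

| Route | Optimality | Polynomial running time |
|---|---|---|
| Total unimodularity [3] | Unimodularity criterion; integrality of vertices [12] | Polynomial-time linear programming [13]; recovery of an optimal vertex |
| Augmenting paths [15], [2], [5] | Auxiliary network; correspondence between cuts and selections; max-flow min-cut theorem | Path search; then distance monotonicity and a count of bottleneck arcs, or a geometric decrease argument |
| Push–relabel [15], [2], [9] | The same reduction; preflows and valid labels; absence of augmenting paths | Label bound; separate counts of saturating and nonsaturating pushes |
| Section II | Identity (4); properties (a)–(c); an empty height | Every sweep but the last contains a rise |

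Two choices account for the saving.

First, identity (4) certifies optimality on $G$ itself. Together with the empty height, used as in [6], [7], it replaces the reduction, the flow theory and every reachability argument.

Second, the unit of progress is a whole sweep. The running time analysis never asks whether a payment exhausts a share or a surplus, so both push counts disappear. The only quantity counted is the sum of the heights.

The comparison concerns complete proofs. If polynomial-time linear programming or minimum cut is granted without proof, the earlier arguments take only a few lines, because the granted result contains the difficulty. We claim no new algorithmic principle and no gain in speed: the finer counting in [9] gives better bounds.

## V. Conclusion

We have proved from first principles that the pricing subproblem of the BVKSP, with rational profits and nonnegative rational penalties, is solvable in strongly polynomial time. The same argument gives an integer optimum of its relaxation and covers the vertex fixings used in branching. We have not tested how the procedure performs inside a branch-and-price code.

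## Appendix: A remark on the facet criterion of [3]

Nothing above depends on this remark. The last facet criterion of [3], Proposition 7 there, fails as printed.

Let $G$ consist of two disjoint triangles, with $k=3$ and $q=1$. Each vertex has $q+k-1=3$ non-neighbors, and these include an independent set of size $k-2=1$. The set $W$ of [3, Proposition 6] is therefore empty. The criterion then asserts that $|V_1|-|V_2|\le1$ defines a facet of the polytope of the compact formulation, in which empty classes are allowed.

Since $G$ has no independent set of size three, some class is always empty, and so every class has at most one vertex. Equality thus forces $V_2=\emptyset$, which fixes six coordinates at zero. The polytope contains the origin and all unit vectors, so it is full-dimensional and this face is not a facet.
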